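\documentclass[11pt, leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fs}{\mathfrak{f}^*}
\newcommand{\gs}{\mathfrak{g}^*}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{The Attainable Distributions of Dividends\\ under Investment and Liability Control}
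\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an insurer who controls investment, liabilities, and dividends in a jump-diffusion market. In two models, we find every distribution that the present value of her dividends until ruin can have. In the first, exposures are chosen as ratios of wealth, and the discount rate exceeds the maximal growth rate of wealth. For any claim size distribution, a law is attainable if and only if its proportional hazard premium, at an index that we identify, is at most the initial wealth. A single constant investment weight and liability ratio attain all these laws. In this model, Gerber and Shiu's problem of maximizing the expected utility of the present value is then solved in closed form for every smooth, increasing, strictly concave utility. In the second model, discounted exposures lie in a fixed compact set, and a first-order differential equation replaces the premium formula. Here we assume that the discount rate is at least the interest rate, and that ordinary jump claims are either absent or have a log-convex tail and an uncontrolled volume.
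\end{abstract}

\noindent
\textbf{Keywords}: Barrier Strategy; Expected Utility; Jump Diffusion; Optimal Dividend; Scale Function

\section{Introduction}
\label{sec:intro}

The choice of a dividend strategy is among the oldest control problems in actuarial science. Since \cite{definetti1957}, a strategy has usually been judged by the mean of
\begin{align}
\label{eq:PV}
Y_\infty := \int_{[0,\tau]} e^{-\delta t}\, \dd D_t,
\end{align}
where $D$ is the cumulative dividend process, $\tau$ the ruin time, and $\delta$ the discount rate. The mean ignores the risk borne by the shareholders, and \cite{gerber2004} proposed to maximize $\Eb[U(Y_\infty)]$ for a utility function $U$. \cite{jin2022} cite this proposal as a motivation and consider an insurer who also controls her investment and liability ratio. They apply the utility to the dividend \emph{rate}, which makes the objective additive over time, and solve that problem for log and power utility. In this paper, we keep their market, return to the criterion of Gerber and Shiu, and answer a question that precedes the choice of a utility: which distributions can $Y_\infty$ have? We begin by reviewing four lines of related work.

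First, the utility of \eqref{eq:PV} has been studied for a surplus whose risk is not controlled. For Brownian risk and exponential utility, \cite{grandits2007} prove that a time-dependent barrier is optimal if a certain integral equation has a solution. \cite{eisenberg2023} bound the loss from given strategies when the dividend rate is bounded. \cite{bauerle2015} obtain structural results in discrete time for exponential and power utility.

Second, there is work on the utility of cumulative payments in finance. The closest is \cite{henderson2011}, in which a risk-averse agent liquidates a divisible portfolio of claims on an uncontrolled diffusion, and the optimal thresholds solve a variational problem. Selling a position piece by piece at new maxima is also the construction in \cite{dawid2011}, and we use it below. For the related Hindy--Huang--Kreps preferences, see \cite{bank2001} for complete markets, \cite{benth2001} for explicit solutions under power utility in L\'evy markets, and \cite{bank2017} for a general duality theory under convexity.

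Third, some control problems have been solved by first describing the attainable laws. This idea goes back to \cite{dybvig1988} for terminal wealth in complete markets, and \cite{xu2013} use it for optimal stopping.

Last, our tools come from goal problems and scale functions. Policies that maximize the probability of reaching a level, or of surviving, are studied in \cite{pestien1985}, \cite{browne1999}, and \cite{hipp2000}. For uncontrolled spectrally negative L\'evy processes, \cite{loeffen2008} links the risk-neutral optimality of a barrier to the shape of the scale function. Building on \cite{kyprianou2010}, \cite{loeffen2010} show that this function has a log-convex derivative when the claim tail is log-convex.

We consider two models. The \emph{ratio model} is that of \cite{jin2022}, extended to an arbitrary claim size distribution, an arbitrary closed set of liability ratios, and lump-sum dividends. A large claim may ruin the insurer. Suppose $\delta$ exceeds the maximal growth rate of wealth (otherwise any amount can be paid with certainty). We identify an index $\theta\in(0,1)$ such that a tail function $T(y)=\Pb(Y_\infty>y)$ is attainable from the initial wealth $x$ if and only if
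\begin{align}
\label{eq:PH}
\int_0^\infty T(y)^{1/\theta}\,\dd y\le x .
\end{align}
The left side is the proportional hazard functional of \cite{wang1995}, with an exponent above one. In the \emph{indexed model}, the permitted exposures do not depend on wealth and grow at the rate $\delta$. For $\delta=0$, it includes the classical jump-diffusion surplus with an exponential lifetime. Suppose that $\delta$ is at least the interest rate, and that ordinary jump claims are either absent or have a log-convex tail and an uncontrolled volume. Then \eqref{eq:PH} is replaced by the positivity of the solution to one first-order differential equation.

Our contributions, under the assumptions just stated, are as follows. Theorem \ref{thm:main} describes all attainable laws in both models. We know of no earlier description of this kind for a dividend problem with controlled risk. The theorem also shows that a single investment and underwriting policy attains every one of these laws, so preferences affect only the dividend barrier. This separation holds although the market may be incomplete and the control problem need not be convex. In the ratio model, Theorem \ref{thm:utility} solves Gerber and Shiu's problem in closed form for every smooth, increasing, strictly concave utility, and gives an exact test for a finite value. For the indexed model, we extend the log-convexity theorem of \cite{loeffen2010}, in the jump-diffusion case, to a nonlinear equation with control and interest. We also show that the condition on the interest rate is necessary in the diffusion case. We do not treat a book of fixed nominal size with $\delta>0$, which is the setting of \cite{grandits2007}.

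Section \ref{sec:model} sets up the models and the problem. Section \ref{sec:barrier} constructs barrier strategies with prescribed laws, and Section \ref{sec:veri} verifies that no other law is attainable. Section \ref{sec:econ} derives optimal strategies and discusses their economic content. Section \ref{sec:con} concludes.

\section{Problem Formulation}
\label{sec:model}

\subsection{The Markets}

An insurer (``she'') can hold a risk-free asset with interest rate $r$ and a risky asset with price $S$. Each unit of her insurance liabilities earns premiums at the rate $p$ and generates the cumulative loss $R$. We assume
\begin{align*}
\dd S_t&=\mu S_t\,\dd t+\sigma S_t\,\dd B^{(1)}_t,\\
\dd R_t&=\alpha\,\dd t+\beta\rho\,\dd B^{(1)}_t+\beta\sqrt{1-\rho^2}\,\dd B^{(2)}_t+\int z\,N(\dd t,\dd z),
\end{align*}
where $\mu>r$, $\sigma,\beta>0$, and $|\rho|<1$. The Brownian motions $B^{(1)}$, $B^{(2)}$ and the Poisson random measure $N$ are independent. The intensity of $N$ is $\dd t\,\nu(\dd z)$, where $\nu$ is a finite measure on $(0,\infty]$. Claims of finite size are called ordinary. A claim of infinite size ends the business, and we write $q:=\nu(\{\infty\})$ for its rate. \cite{jin2022} take $\nu$ to be concentrated at one finite claim size.

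\subsection{The Insurer's Strategies and Wealth Process}

Throughout, all amounts are discounted at the rate $\delta\ge0$, and we put $c:=\delta-r$. Thus $X_t$ is $e^{-\delta t}$ times the insurer's wealth, and $Y_t=\int_{[0,t]}e^{-\delta s}\dd D_s$. The exposure $a_t=(a_{1,t},a_{2,t})$ consists of the discounted amount in the risky asset and the discounted number of liability units. Define
\[
\ell(a):=(\mu-r)a_1+(p-\alpha)a_2,\qquad v(a):=\sigma^2a_1^2-2\beta\rho\sigma a_1a_2+\beta^2a_2^2 ,
\]
and note that $v$ is positive definite. Starting from $X_{0-}=x>0$ and $Y_{0-}=0$, we have
\begin{align}
\label{eq:dX}
\dd X_t={}&\big(\ell(a_t)-cX_t\big)\dd t+(\sigma a_{1,t}-\beta\rho a_{2,t})\,\dd B^{(1)}_t-\beta\sqrt{1-\rho^2}\,a_{2,t}\,\dd B^{(2)}_t\\
&-a_{2,t}\int z\,N(\dd t,\dd z)-\dd Y_t \notag
\end{align}
until the ruin time $\tau:=\inf\{t\ge0: X_t\le0\text{ or }X_{t-}=0\}$. For $t\ge\tau$, we set $X_t=0$ and $Y_t=Y_\tau$. The exposure is restricted to a set $A(X_{t-})$ of one of two types.

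\begin{itemize}
\item \emph{The ratio model.} Here $q=0$ and $A(s)=\{(\pi s,\kappa s):\pi\in\Rb,\ \kappa\in\Kc\}$, where $\Kc\subset[0,\infty)$ is nonempty and closed. We call $\pi$ the investment weight and $\kappa$ the liability ratio.
\item \emph{The indexed model.} Here $A(s)=A$ is a nonempty compact subset of $\Rb\times(0,\infty)$, and $c+q>0$.
\end{itemize}

\begin{definition}[Admissible Strategies]
A strategy $u=(a,Y)$ may be defined on any filtered probability space that satisfies the usual conditions and carries $B^{(1)}$, $B^{(2)}$, and $N$. It is admissible, written $u\in\Ac(x)$, if (1) $a$ is predictable, $a_t\in A(X_{t-})$ for $t\le\tau$, and $\int_0^{t\wedge\tau}|a_s|^2\dd s<\infty$ for all $t$; and (2) $Y$ is adapted, right-continuous, and nondecreasing, and $\Delta Y_t$ never exceeds the positive part of the wealth left after any claim at time $t$.
\end{definition}

\begin{remark}
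The indexed model describes a business whose nominal scale grows at the rate used to discount its dividends. If $\delta=0$, the scale is constant and $Y_\infty$ is the total amount paid before ruin or an independent exponential time. Its mean is then de Finetti's objective with discount rate $q$.
\end{remark}

\subsection{The Problem}

A \emph{tail} is a nonincreasing right-continuous function $T:[0,\infty)\to[0,1]$. We write $\{T>0\}=[0,y_T)$, where $y_T\in[0,\infty]$. A tail is \emph{attainable} from $x$ if some $u\in\Ac(x)$ satisfies $\Pb(Y_\infty>y)=T(y)$ for all $y\ge0$.

\begin{problem}
Find all attainable tails, and a strategy that attains each of them. Given a utility function $U$, solve
\begin{align}
\label{eq:V}
V(x):=\sup_{u\in\Ac(x)}\Eb\big[U(Y_\infty)\big].
\end{align}
\end{problem}

In \eqref{eq:V}, an expectation with an infinite negative part is taken to be $-\infty$.

\section{Analysis of Barrier Strategies}
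\label{sec:barrier}

The shareholders' total wealth is $Z:=X+Y$. Dividend payments do not move it, and it jumps only at claims, downward. Its running maximum $\Zb$ is therefore continuous. We call $u$ a \emph{barrier strategy} if
\begin{align}
\label{eq:barrier}
Y_t=\Phi(\Zb_t),\qquad t\ge0,
\end{align}
for a nondecreasing right-continuous function $\Phi$ on $[x,\infty)$. For example, $\Phi(\zeta)=(\zeta-b)^+$ reflects $X$ at the level $b$. In this section, we construct barrier strategies with prescribed tails.

\subsection{The Optimal Scale Function}

For a function $W$ that vanishes on $[-\infty,0]$, let
\[
\Lc^aW(s):=\big(\ell(a)-cs\big)W'(s)+\tfrac12v(a)W''(s)+\int\big(W(s-a_2z)-W(s)\big)\nu(\dd z).
\]
We call such a function an \emph{optimal scale function} if it is continuous, is $C^2$ with $W'>0$ on $(0,\infty)$, satisfies $W(\infty)=\infty$, and solves
\begin{align}
\label{eq:W}
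\max_{a\in A(s)}\Lc^aW(s)=0,\qquad s>0 .
\end{align}
We denote a Borel maximizer by $a^*(s)$. The policy $a^*$ is the choice $a_t=a^*(X_{t-})$. No utility function enters \eqref{eq:W}.

We start with the ratio model. For $\eta\in(0,1)$, define
\[
g_\eta(\pi,\kappa):=r+\ell(\pi,\kappa)-\frac\eta2\,v(\pi,\kappa)+\int\frac{\big((1-\kappa z)^+\big)^{1-\eta}-1}{1-\eta}\,\nu(\dd z),
\]
and define $g_1$ in the same way with the integrand $\ln (1-\kappa z)^+\in[-\infty,0]$. Let $\gs(\eta):=\sup_{\Rb\times\Kc}g_\eta$ and $\fs:=\gs(1)$. These extend the constants with the same names in \cite{jin2022}. The number $\fs$ is the maximal growth rate of undiscounted wealth.

\begin{proposition}
\label{prop:ratio}
Consider the ratio model. If $\delta>\fs$, there is a unique $\eta^*\in(0,1)$ with
\begin{align}
\label{eq:eta}
\gs(\eta^*)=\delta .
\end{align}
Put $\theta:=1-\eta^*$, and let $(\pi^*,\kappa^*)$ maximize $g_{\eta^*}$. Then $W(s)=s^\theta$ is an optimal scale function, with $a^*(s)=(\pi^*s,\kappa^*s)$. If $\delta\le\fs$, then for every $K\ge x$ there is an admissible strategy with $Y_\infty=K$ almost surely.
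\end{proposition}

\begin{proof}
The function $g_\eta(\pi,\kappa)$ is jointly continuous for $\eta<1$ and decreases to $g_1$ as $\eta\uparrow1$. Since $v$ is positive definite and the jump term is nonpositive, its superlevel sets are compact, uniformly for $\eta$ bounded away from zero. Hence maximizers exist, $\gs$ is continuous on $(0,1)$, and $\gs(1-)=\fs$. As $\mu>r$, the origin is never a maximizer, so $\gs$ is strictly decreasing. Taking $\pi$ large gives $\gs(0+)=\infty$. This proves the claim about \eqref{eq:eta}. Equation \eqref{eq:W} follows from
\begin{align}
\label{eq:Lratio}
\Lc^{(\pi s,\kappa s)}W(s)=\theta s^\theta\big(g_{\eta^*}(\pi,\kappa)-\delta\big).
\end{align}
If $\delta\le\fs$, use a maximizer of $g_1$ and withhold dividends. Then $\ln X$ is a L\'evy process with a Gaussian part and mean drift $\fs-\delta\ge0$. So $X$ reaches $K$ almost surely, and the insurer then pays everything.
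\end{proof}

From now on, we assume $\delta>\fs$ in the ratio model.

\begin{proposition}
\label{prop:indexed}
The indexed model has an optimal scale function $W\in C^2[0,\infty)$ with $W'(0)=1$. Moreover, $W''$ is positive at some point.
\end{proposition}

\begin{proof}
Write $w=W'$ and $k_a(z):=\nu((z/a_2,\infty])$, and let $*$ denote convolution on $[0,\infty)$. By Fubini's theorem, the jump term of $\Lc^aW$ equals $-k_a*w$. Thus \eqref{eq:W} is equivalent to
\begin{align}
\label{eq:volterra}
w'(s)=\min_{a\in A}\frac{2}{v(a)}\Big[\big(cs-\ell(a)\big)w(s)+(k_a*w)(s)\Big].
\end{align}
On bounded intervals, the right side is Lipschitz in $w|_{[0,s]}$ for the supremum norm. Picard iteration gives a unique global $C^1$ solution with $w(0)=1$. As long as $w>0$, we have $w'\ge-C(1+s)w$ for a constant $C$, so $w$ stays positive. A Borel minimizer exists by continuity and the compactness of $A$.

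If $q=0$, then $c>0$ and $w'(s)>0$ for large $s$. If $q>0$, the bound $k_a*w\ge qW$ shows that $w'(s)>0$ whenever $s\ge1$ and $sw(s)$ is small enough, so $\inf_{s\ge1}sw(s)>0$. In both cases, $W(\infty)=\infty$. Finally, if $W$ were concave, then $W(s)\ge sw(s)$, and the bracket in \eqref{eq:volterra} would be at least $((c+q)s-\ell(a))w(s)$. This is positive for large $s$, a contradiction.
\end{proof}

In either model, we fix the above $W$ and define
\begin{align}
\label{eq:phi}
h:=W''/W',\qquad \varphi:=W'\circ W^{-1},\qquad\text{so that}\qquad \varphi'\circ W=h .
\end{align}

\subsection{The Dividend Clock}

We now measure time by the amount of dividends paid. For $u\in\Ac(x)$ and $y\ge0$, let $\tau_y:=\inf\{t:Y_t>y\}$, which is finite exactly when $Y_\infty>y$. Define
\[
\Sigma_y:=(Z_{\tau_y}-y)\,\mathbf 1_{\{Y_\infty>y\}},\qquad n(y):=\Eb\big[W(\Sigma_y)\big],\qquad \Gamma_t:=-\int_0^{t\wedge\tau}\Lc^{a_s}W(X_s)\,\dd s .
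\]
Thus $\Sigma_y$ is the wealth left in the firm when the $y$-th unit is paid, even if that unit is part of a lump sum. It is positive on $\{Y_\infty>y\}$, because there either $Y_{\tau_y}>y$ or $X_{\tau_y}>0$. By \eqref{eq:W}, the process $\Gamma$ is nondecreasing, and it vanishes under the policy $a^*$.

\begin{lemma}
\label{lem:clock}
For every $u\in\Ac(x)$ and $0\le y_1\le y_2$, we have
\begin{align}
n(y_2)+\int_0^{y_2}\Eb\big[W'(\Sigma_y);Y_\infty>y\big]\dd y+\Eb\big[\Gamma_{\tau_{y_2}}\big]&\le W(x),\label{eq:clock0}\\
n(y_2)+\int_{y_1}^{y_2}\Eb\big[W'(\Sigma_y);Y_\infty>y\big]\dd y&\le n(y_1).\label{eq:clock1}
\end{align}
If $u$ is a barrier strategy, then for each $y$, almost surely on $\{Y_\infty>y\}$,
\begin{align}
\label{eq:det}
\Sigma_y=\inf\{\zeta\ge x:\Phi(\zeta)>y\}-y .
\end{align}
\end{lemma}

\begin{proof}
The decrease in $W(X)$ caused by dividends up to time $t$ is
\[
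\int_0^tW'(X_s)\,\dd Y^c_s+\sum_{s\le t}\big(W(X_s+\Delta Y_s)-W(X_s)\big)=\int_0^{Y_t}W'(\Sigma_y)\,\dd y .
\]
For the continuous part $Y^c$, this is the substitution $s=\tau_y$. For a jump at $s$, it holds because $\Sigma_y=Z_s-y$ on $[Y_{s-},Y_s)$. Define
\begin{align}
\label{eq:M}
M_t:=W(X_t)+\int_0^{Y_t}W'(\Sigma_y)\,\dd y+\Gamma_t ,
\end{align}
so that $M\ge0$ and $M_0=W(x)$. Let $\tau^{(j)}:=\inf\{t:X_t\le1/j\}$. It\^o's formula, with a possible jump at $\tau^{(j)}$ added separately, shows that $M$ stopped at $\tau^{(j)}$ is a local martingale. We have $\tau^{(j)}\uparrow\tau$. If $\tau^{(j)}<\tau<\infty$ for all $j$, then $X_{\tau-}=0$ and $M$ does not jump at $\tau$. Hence $M_{t\wedge\tau^{(j)}}\to M_t$, and $M$ is a supermartingale by Fatou's lemma.

By the definition of $\Sigma$,
\begin{align}
\label{eq:Mtau}
M_{\tau_y}\ge W(\Sigma_y)+\int_0^{y\wedge Y_\infty}W'(\Sigma_s)\,\dd s+\Gamma_{\tau_y},
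\end{align}
with equality if $\tau_y\wedge\tau<\infty$. Optional sampling gives \eqref{eq:clock0}. It also gives
\[
\Eb[M_{\tau_{y_2}};\tau_{y_1}<\infty]\le\Eb[M_{\tau_{y_1}};\tau_{y_1}<\infty]<\infty .
\]
We apply \eqref{eq:Mtau} to both sides and cancel the terms accumulated up to $y_1$. This yields \eqref{eq:clock1}.

For a barrier strategy, let $\zeta_y$ be the infimum in \eqref{eq:det}. Continuity gives $\Zb_{\tau_y}=\zeta_y$ on $\{\tau_y<\infty\}$. Suppose $Z_{\tau_y}<\zeta_y$. Then $\Zb$ is constant just after $\tau_y$, so $\Phi(\zeta_y)>y$. It follows that $\tau_y$ is the first time $\Zb$ reaches $\zeta_y$, and that a claim arrives at this time. Since this hitting time is predictable, the event has probability zero.
\end{proof}

\subsection{The Budget Equation}

If $\Sigma_y$ is deterministic on $\{Y_\infty>y\}$ and equality holds in \eqref{eq:clock0} with $\Gamma=0$, then $n$ solves the following equation.

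\begin{definition}
A tail $T$ is \emph{affordable} at $x$ if the equation
\begin{align}
\label{eq:budget}
m(y)=W(x)-\int_0^yT(s)\,\varphi\Big(\frac{m(s)}{T(s)}\Big)\dd s
\end{align}
has a strictly positive solution on $[0,y_T)$. Its \emph{barrier} is $b(y):=W^{-1}\big(m(y)/T(y)\big)$.
\end{definition}

The solution is unique because $\varphi$ is $C^1$ on $(0,\infty)$. In both models, $\varphi$ is bounded away from zero on bounded sets, so an affordable tail vanishes at infinity. In the ratio model, $\varphi(\xi)=\theta\xi^{1-1/\theta}$ and \eqref{eq:budget} integrates to
\begin{align}
\label{eq:mratio}
m(y)^{1/\theta}=x-\int_0^yT(s)^{1/\theta}\dd s .
\end{align}
In that model, affordability is therefore the same as \eqref{eq:PH}.

\begin{proposition}
\label{prop:construct}
In either model, let $T$ be affordable at $x$, with barrier $b$. Then $T$ is attained by the policy $a^*$ together with the barrier strategy
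\begin{align}
\label{eq:Phi}
\Phi(\zeta):=\Leb\{y\in[0,y_T):y+b(y)\le\zeta\}.
\end{align}
Under this strategy, the $y$-th unit is paid when the wealth in the firm equals $b(y)$.
\end{proposition}

\begin{proof}
The function $\xi:=m/T$ is right-continuous and satisfies $\dd\xi=-\varphi(\xi)\dd y+m\,\dd(1/T)$, where the last term is a nonnegative measure. Since $(W^{-1})'=1/\varphi$, we get $\dd b\ge-\dd y$. Thus $y+b(y)$ is nondecreasing and right-continuous, and it starts from $b(0)\ge x$. Consequently $\Phi$ is right-continuous, $\Phi(\zeta)\le\zeta\wedge y_T$, and the right side of \eqref{eq:det} equals $b(y)$ for $y<y_T$. It remains to construct the strategy and compute its tail.

\emph{The ratio model.} Let $G$ be the discounted wealth under $(\pi^*,\kappa^*)$, with $G_0=1$ and no dividends. It is a geometric Brownian motion multiplied by $(1-\kappa^*z)^+$ at each claim of size $z$. By \eqref{eq:eta}, $\Eb[G_t^\theta]=1$, so $G^\theta$ is a martingale. It has no upward jumps, and it tends to zero because $\Eb[G_t^{\theta/2}]$ decays exponentially. Optional stopping gives
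\begin{align}
\label{eq:doob}
\Pb\big(\textstyle\sup_tG_t\ge\zeta\big)=\zeta^{-\theta},\qquad \zeta\ge1 .
\end{align}
For $y<y_T$, let $\varsigma_y$ be the first time $G$ reaches $T(y)^{-1/\theta}$. Set
\[
Y_t:=\Leb\{y<y_T:\varsigma_y\le t\},\qquad X_t:=G_t\Big(x-\int_0^{Y_t}T(y)^{1/\theta}\dd y\Big)\ge0 .
\]
As $G_{\varsigma_y}T(y)^{1/\theta}=1$, the product rule gives $\dd X_t=X_{t-}\,\dd G_t/G_{t-}-\dd Y_t$ up to ruin. This is \eqref{eq:dX} under $a^*$. By \eqref{eq:doob} and the right-continuity of $T$, the tail of $Y_\infty$ is $T$. To check \eqref{eq:barrier}, use \eqref{eq:mratio} to write
\[
Z_t=y+G_t\,m(y)^{1/\theta}+\int_{Y_t}^y\big(G_tT(s)^{1/\theta}-1\big)\dd s .
\]
For $t<\varsigma_y$, the middle term is less than $b(y)$ and the integral is nonpositive. At $t=\varsigma_y$, they equal $b(y)$ and zero. Hence $\varsigma_y$ is the first time $Z$ reaches $y+b(y)$, as required.

\emph{The indexed model.} Extend $a^*$ to $(-\infty,0]$ by a fixed element of $A$. Between claims, we need a solution of
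\[
\dd Z_t=\big(\ell(a^*(X_t))-cX_t\big)\dd t+\sqrt{v(a^*(X_t))}\,\dd B_t,\qquad X_t=Z_t-\Phi(\Zb_t),
\]
for a Brownian motion $B$. The coefficients are Borel functions of $(Z,\Zb)$, the variance is bounded above and away from zero, and the drift grows at most linearly. The running maximum commutes with continuous time changes. A weak solution is therefore obtained by time-changing a Brownian motion and applying Girsanov's theorem; see \citet[Sections 3.5 and 5.5]{karatzas1991}. We concatenate these solutions at the claim times and stop at ruin. Rotating $B$ and an independent Brownian motion produces $B^{(1)}$ and $B^{(2)}$. Almost surely, no claim arrives when $\Zb$ first reaches one of the countably many jump points of $\Phi$. Together with $\Phi(\zeta)\le\zeta$, this makes the strategy admissible.

Let $\widetilde T$ be its tail, and fix $y<y_T$. Up to $\tau_y$, we have $Z\le y+b(y)$ and $\Gamma=0$, so $M$ in \eqref{eq:M} is a bounded martingale. Its quadratic variation grows before $\tau_y\wedge\tau$ at a rate bounded away from zero. Hence $\tau_y\wedge\tau<\infty$ almost surely, and equality holds in \eqref{eq:Mtau} and \eqref{eq:clock0}. By \eqref{eq:det}, $n=\widetilde T\,W(b)$, and so
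\[
n(y)=W(x)-\int_0^yn(s)\,\frac{W'(b(s))}{W(b(s))}\,\dd s .
\]
The function $m=T\,W(b)$ solves the same linear equation, whose coefficient is locally bounded. Therefore $\widetilde T=T$ on $[0,y_T)$. Both tails vanish elsewhere, since $\Phi\le y_T$.
\end{proof}

\section{Verification for Admissible Strategies}
\label{sec:veri}

Under a general strategy, $\Sigma_y$ is random. Lemma \ref{lem:clock} suggests that such randomness cannot help when $\varphi$ is convex. By \eqref{eq:phi}, $\varphi$ is convex exactly when $h$ is nondecreasing, that is, when $W'$ is log-convex. In the language of utility theory, $W$ must have decreasing absolute risk aversion. This is immediate in the ratio model, where $h(s)=-\eta^*/s$. We first establish it for the indexed model.

\subsection{Log-Convexity}

Let $k(z):=\nu((z,\infty])$. We use the following condition.
\begin{itemize}
\item[(C)] We have $\delta\ge r$, and one of the following holds: (a) $\nu((0,\infty))=0$; (b) $a_2=1$ for all $a\in A$, and $k$ is positive and log-convex on $(0,\infty)$.
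\end{itemize}
Case (a) is a diffusion model with controlled investment and liabilities, possibly with an exponential lifetime. Case (b) includes exponential, mixed exponential, and Lomax claims, and Weibull claims with shape parameter at most one.

\begin{proposition}
\label{prop:logconvex}
In the indexed model, Condition \textup{(C)} implies that $W'$ is log-convex.
\end{proposition}

The proof is an induction along the positive axis, in the spirit of the argument of \cite{debruijn1953} for renewal sequences.

\begin{proof}
Let $w=W'$ and $H(\xi):=\max_{a\in A}\{\ell(a)+\frac12v(a)\xi\}$. Then $H$ is an increasing bijection of $\Rb$ with a Lipschitz inverse. Under (C), $k_a=k$ for all $a\in A$, and \eqref{eq:W} becomes
\begin{align}
\label{eq:H}
H(h(s))=cs+\frac{(k*w)(s)}{w(s)}=:I(s).
\end{align}
If $k=0$, the claim follows at once. Otherwise, $k$ is positive and log-convex, and it is absolutely continuous on $[0,\infty)$. Thus $I$ is $C^1$ and $h$ is locally Lipschitz. Put $F:=wI'$ and $\omega(s,t):=(h(s)-h(t))w(t)$. Since $w(0)=1$,
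\[
F=cw+E,\qquad E(s):=k(s)+(k*w')(s)-h(s)(k*w)(s)=k(s)-\int_0^s\omega(s,t)k(s-t)\,\dd t .
\]
We have $F(0)=c+k(0)>0$, and it suffices to show that $F$ has no zero. Suppose $s_0$ is its first zero. Then $h$ increases on $[0,s_0]$, so $\omega(s,t)\ge0$ for $t\le s\le s_0$. Also $0\le h'\le CF$ almost everywhere on this interval, for a constant $C$.

The function $F$ is locally absolutely continuous. Fix $s\in[s_0/2,s_0]$ at which $k$ and $h$ are differentiable, and let $j(z):=k'(z)-h(s)k(z)$. Differentiation gives
\begin{align}
\label{eq:F}
F'(s)=h(s)F(s)-h'(s)(k*w)(s)+Q,\qquad Q:=j(s)-\int_0^s\omega(s,t)j(s-t)\,\dd t .
\end{align}
We bound $Q$ from below according to the sign of $\chi:=j(s)/k(s)$.

Suppose $\chi\le0$. By log-convexity, $j/k$ is nondecreasing, so $j(s-t)\le\chi k(s-t)$. Since $c\ge0$,
\[
Q\ge\chi E(s)=\chi F(s)-\chi cw(s)\ge\chi F(s).
\]
Suppose $\chi>0$. The function $z\mapsto e^{-h(s)z}k(z)$ is log-convex, hence convex. Its derivative $e^{-h(s)z}j(z)$ is thus nondecreasing, which gives $j(s-t)\le e^{-h(s)t}j(s)$. Moreover, $\omega(s,t)e^{-h(s)t}=-\partial_t\big(w(t)e^{-h(s)t}\big)$. Therefore
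\[
Q\ge j(s)\Big(1-\int_0^s\omega(s,t)e^{-h(s)t}\dd t\Big)=j(s)\,w(s)\,e^{-h(s)s}>0 .
\]
As $\chi$ is bounded on $[s_0/2,s_0]$, it follows from \eqref{eq:F} that $F'\ge-C'F$ almost everywhere there, for a constant $C'$. Then $F(s_0)\ge e^{-C's_0/2}F(s_0/2)>0$, a contradiction.
\end{proof}

\subsection{Main Results}

\begin{theorem}
\label{thm:main}
Consider either the ratio model with $\delta>\fs$ or the indexed model under Condition \textup{(C)}. For every $x>0$ and every tail $T$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $T$ is attainable from $x$;
\item[\textup{(ii)}] the budget equation \eqref{eq:budget} has a strictly positive solution on $[0,y_T)$;
\item[\textup{(iii)}] $T$ is attained by the policy $a^*$ together with a barrier strategy.
\end{enumerate}
In the ratio model, \textup{(ii)} is the inequality $\int_0^\infty T(y)^{1/\theta}\dd y\le x$, and $a^*$ is the constant pair of ratios $(\pi^*,\kappa^*)$.
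\end{theorem}

\begin{proof}
Proposition \ref{prop:construct} shows that (ii) implies (iii), and (iii) clearly implies (i). The last assertion follows from \eqref{eq:mratio} and Proposition \ref{prop:ratio}.

Suppose $u\in\Ac(x)$ attains $T$. By Lemma \ref{lem:clock}, $n$ is nonincreasing, and $0<n\le W(x)$ on $[0,y_T)$. The function $\varphi$ is convex in both models. Jensen's inequality under $\Pb(\,\cdot\mid Y_\infty>y)$ gives
\begin{align}
\label{eq:jensen}
\Eb\big[W'(\Sigma_y);Y_\infty>y\big]=\Eb\big[\varphi(W(\Sigma_y));Y_\infty>y\big]\ge T(y)\,\varphi\Big(\frac{n(y)}{T(y)}\Big).
\end{align}
Substituting into \eqref{eq:clock1}, we obtain
\begin{align}
\label{eq:sub}
n(y_2)\le n(y_1)-\int_{y_1}^{y_2}T(y)\,\varphi\Big(\frac{n(y)}{T(y)}\Big)\dd y,\qquad 0\le y_1\le y_2<y_T .
\end{align}

Let $m$ be the positive solution of \eqref{eq:budget} on its maximal interval of existence in $[0,y_T)$. We claim that $n\le m$ there. Suppose $n(y_2)>m(y_2)$, and let $y_1:=\sup\{y\le y_2:n(y)\le m(y)\}$. This set contains zero. Since $n$ is nonincreasing and $m$ is continuous, $n(y_1)\le m(y_1)$. On $[y_1,y_2]$, both $n/T$ and $m/T$ stay in a compact subset of $(0,\infty)$, on which $\varphi$ has a Lipschitz constant $C$. By \eqref{eq:budget} and \eqref{eq:sub},
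\[
0<n(y)-m(y)\le C\int_{y_1}^y\big(n(s)-m(s)\big)\dd s,\qquad y\in(y_1,y_2].
\]
This contradicts Gronwall's lemma and proves the claim. Thus $0<n\le m\le W(x)$, so $m$ extends as a positive solution to all of $[0,y_T)$. Hence (ii) holds.
\end{proof}

Theorem \ref{thm:main} applies to any objective and any constraint that depend only on the law of $Y_\infty$, such as expected utility, rank-dependent utility, quantiles, and mean--variance criteria. Each becomes a deterministic problem over affordable tails, and nothing is lost by using $a^*$. In the ratio model, an insurer who exhausts her budget has essentially no other choice.

\begin{corollary}
\label{cor:rigid}
Consider the ratio model with $\delta>\fs$. Suppose the tail $T$ of $u\in\Ac(x)$ satisfies \eqref{eq:PH} with equality. Then, almost surely, $a_t/X_t$ maximizes $g_{\eta^*}$ for almost every $t<\tau$. Moreover, for almost every $y<y_T$, we have $\Sigma_y=b(y)$ almost surely on $\{Y_\infty>y\}$.
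\end{corollary}

\begin{proof}
Repeat the comparison in the proof of Theorem \ref{thm:main}, starting at $y<y_T$ from the value $n(y)$. This gives $n(y)^{1/\theta}\ge\int_y^\infty T(s)^{1/\theta}\dd s=m(y)^{1/\theta}$, so $n=m$. Now \eqref{eq:clock0}, \eqref{eq:budget}, and \eqref{eq:jensen} force $\Gamma_{\tau_y}=0$ for all $y<y_T$, and equality in \eqref{eq:jensen} for almost every $y$. As $\varphi$ is strictly convex, the second claim follows.

Since $n(y)\to0$ as $y\uparrow y_T$, we have $\Sigma_y\to0$ almost surely along a sequence. Also $X_{\tau_y}\le\Sigma_y$ when $\tau_y<\infty$. Hence $\tau\le\sup_{y<y_T}\tau_y$ and $\Gamma_\tau=0$. The first claim follows from \eqref{eq:Lratio}.
\end{proof}

The next result shows that the assumption $\delta\ge r$ cannot be removed from (C).

\begin{proposition}
\label{prop:sharp}
Consider the indexed model with $\nu((0,\infty))=0$. If $\delta<r$, then for some $x>0$ there is an attainable tail that is not affordable and that no barrier strategy attains.
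\end{proposition}

\begin{proof}
Equation \eqref{eq:H} holds with $I(s)=cs+qW(s)/W'(s)$, where $c<0$. If $h$ were nondecreasing, it would be bounded below by a positive constant for large $s$, by Proposition \ref{prop:indexed}. Then $W/W'$ would be bounded and $H(h(s))\to-\infty$, a contradiction. So there are $0<d<x$ with $h(x-d)>h(x)$. The function $\Psi(\xi):=W(W^{-1}(\xi)-d)$ satisfies $\Psi'(W(s))=W'(s-d)/W'(s)$. It is therefore strictly convex on $[W(x-\epsilon),W(x+\epsilon)]$ for some $\epsilon\in(0,x-d)$.

Use $a^*$ without dividends until $X$ leaves $(x-\epsilon,x+\epsilon)$, and call the exit position $X'$. It takes each of the values $x\pm\epsilon$ with positive probability, and is zero otherwise. Optional stopping gives $\Eb[W(X')]=W(x)$. If $X'>0$, pay $d$, continue with $a^*$ until ruin or until $X$ reaches $K:=x+\epsilon$, and then pay everything. The resulting tail equals $P:=\Pb(X'>0)$ on $[0,d)$. On $[d,d+K)$, it equals $\Eb[\Psi(W(X'));X'>0]/W(K)$.

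Where $T$ is constant, \eqref{eq:budget} says that $b'=-1$. Strict convexity now gives
\[
m(d)=P\,\Psi\big(W(x)/P\big)<\Eb\big[\Psi(W(X'));X'>0\big]=T(d)\,W(K).
\]
Thus $b(d)<K$ and $m$ reaches zero before $d+K$, so $T$ is not affordable. For a barrier strategy, \eqref{eq:det} makes \eqref{eq:jensen} an equality without any convexity. By the proof of Theorem \ref{thm:main}, its tail is affordable and hence differs from $T$.
\end{proof}

\subsection{Comparisons with Other Approaches}

The Hamilton--Jacobi--Bellman approach to \eqref{eq:V} leads to a nonlinear integro-differential variational inequality in the two variables $(X,Y)$, which must be solved anew for each $U$. Here the one-dimensional equation \eqref{eq:W} is solved once, and $U$ enters only a deterministic problem. No transversality condition is needed, because $M$ in \eqref{eq:M} is nonnegative and does not involve $U$.

The perturbation argument of \cite{herdegen2021}, used by \cite{jin2022}, adds two strategies together. The duality theory of \cite{bank2017} takes convex combinations of them. Neither operation is available in general here, since $\Kc$ and $A$ need not be convex and the shareholders do not pay the deficit at ruin. Our argument asks for convexity of the single function $\varphi$.

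The argument has two limits. It needs the discounted wealth to have time-homogeneous dynamics, which fails for a book of fixed nominal size when $\delta>0$. Proposition \ref{prop:construct} also needs wealth to have no upward jumps, so that each unit can be paid at exactly the prescribed level.

\section{Economic Analysis}
\label{sec:econ}

\subsection{The Ratio Model}

\begin{theorem}
\label{thm:utility}
Consider the ratio model with $\delta>\fs$. Let $U\in C^1(0,\infty)$ be strictly increasing and strictly concave, with $U(0):=U(0+)\ge-\infty$. Then $V(x)<\infty$ if and only if
\begin{align}
\label{eq:test}
\int_1^\infty U'(y)^{1/\eta^*}\dd y<\infty .
\end{align}
Suppose \eqref{eq:test} holds. Let $\lambda>0$ be the unique solution of $\int_0^\infty\min\{1,U'(y)/\lambda\}^{1/\eta^*}\dd y=x$, and let $y_0:=\inf\{y>0:U'(y)\le\lambda\}$. Then $V(x)=U(y_0)+\lambda(x-y_0)$, and the unique optimal tail is
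\[
T^*(y)=\min\big\{1,U'(y)/\lambda\big\}^{\theta/\eta^*}.
\]
An optimal strategy holds the constant ratios $(\pi^*,\kappa^*)$, pays $y_0$ at once, and then uses the barrier
\begin{align}
\label{eq:bU}
b(y)=\int_y^\infty\Big(\frac{U'(s)}{U'(y)}\Big)^{1/\eta^*}\dd s,\qquad y\ge y_0 .
\end{align}
Under every optimal strategy, the ratios maximize $g_{\eta^*}$ at almost every time before ruin.
\end{theorem}

\begin{proof}
Suppose \eqref{eq:test} fails, so that $I_j:=\int_{x/2}^jU'(y)^{1/\eta^*}\dd y\to\infty$. Let $T_j$ equal one on $[0,x/2)$, equal $(x/(2I_j))^\theta\,(U')^{\theta/\eta^*}$ on $[x/2,j)$, and vanish afterwards. For large $j$, this is a tail satisfying \eqref{eq:PH}. Since $1+\theta/\eta^*=1/\eta^*$, its expected utility is $U(x/2)+(x/2)^\theta I_j^{\eta^*}$, which tends to infinity.

Suppose \eqref{eq:test} holds. The integral defining $\lambda$ decreases continuously and strictly from $\infty$ to $0$, so $\lambda$ is well defined. The tail $T^*$ satisfies \eqref{eq:PH} with equality, and its expected utility is
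\[
U(y_0)+\int_{y_0}^\infty U'T^*\,\dd y=U(y_0)+\lambda\int_{y_0}^\infty(T^*)^{1/\theta}\dd y=U(y_0)+\lambda(x-y_0).
\]
This is finite, because $y_0>0$ when $U'(0+)=\infty$. For each $y>0$, the number $T^*(y)$ is the unique maximizer of $\xi\mapsto U'(y)\xi-\theta\lambda\xi^{1/\theta}$ on $[0,1]$. For any attainable $T$, Theorem \ref{thm:main} therefore gives
\[
\int_0^\infty U'\,(T-T^*)\,\dd y\le\theta\lambda\int_0^\infty\big(T^{1/\theta}-(T^*)^{1/\theta}\big)\dd y\le0,
\]
and the first inequality is strict unless $T=T^*$. The left side is the difference between the two expected utilities, so $T^*$ is the unique optimal tail. Formula \eqref{eq:bU} follows from \eqref{eq:mratio} and Proposition \ref{prop:construct}. The last claim follows from Corollary \ref{cor:rigid}.
\end{proof}

We record three consequences of Theorem \ref{thm:utility}.

\begin{itemize}
\item (Power and log utility) Let $U'(y)=y^{-\eta}$. The value is finite exactly when $\eta>\eta^*$, which includes every $\eta\ge1$. In this case,
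\[
Y_t=\Big(1-\frac{\eta^*}{\eta}\Big)\Zb_t,\qquad y_0=\Big(1-\frac{\eta^*}{\eta}\Big)x,\qquad \Pb(Y_\infty>y)=\Big(\frac{y_0}{y}\Big)^{\eta\theta/\eta^*}\quad\text{for } y\ge y_0 .
\]
The shareholders withdraw a fixed fraction of their record total wealth, and the present value of their dividends has a Pareto law. For $U(y)=y^{1-\eta}/(1-\eta)$, we get $V(x)=\theta(1-\eta^*/\eta)^{-\eta}U(x)$. For log utility, $V(x)=\ln(\theta x)+\eta^*/\theta$.

\item (Risk aversion) We have $U'(s)/U'(y)=\exp\int_y^sU''/U'$ when $U$ is $C^2$. By \eqref{eq:bU}, higher absolute risk aversion lowers the whole barrier. For $U'(y)=e^{-\gamma y}$, the barrier is the constant $\eta^*/\gamma$ in discounted units.

\item (The liability ratio) Let $\nu=0$ and $\Kc=[0,\infty)$. Put $\Lambda:=(\mu-r)/\sigma$, and assume that $\Lambda_I:=(p-\alpha+\beta\rho\Lambda)/(\beta\sqrt{1-\rho^2})$ is positive. Then $\gs(\eta)=r+(\Lambda^2+\Lambda_I^2)/(2\eta)$, and
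\[
\eta^*=\frac{\Lambda^2+\Lambda_I^2}{2(\delta-r)},\qquad
\kappa^*=\frac{2(\delta-r)}{\beta\sqrt{1-\rho^2}}\,\frac{\Lambda_I}{\Lambda^2+\Lambda_I^2}.
\]
In \cite{jin2022}, the liability ratio without jumps falls with risk aversion, rises with the premium, and does not depend on $\delta$. Under \eqref{eq:V}, within the range $\delta>\fs$, it does not depend on risk aversion and rises with $\delta$. It also falls with the premium once $\Lambda_I>\Lambda$. Thus impatience, rather than tolerance for risk, determines how much business the insurer writes.
\end{itemize}

\subsection{The Indexed Model}

\begin{corollary}
\label{cor:indexed}
Consider the indexed model under Condition \textup{(C)}.
\begin{enumerate}
\item[\textup{(i)}] Let $U:[0,\infty)\to[-\infty,\infty)$ be nondecreasing, right-continuous, and bounded above by an affine function. Then the policy $a^*$ with some barrier strategy is optimal in \eqref{eq:V}.
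\item[\textup{(ii)}] Let $U(y)=\int_0^ye^{-\gamma s}\dd s$ with $\gamma\ge0$. Then $a^*$ with the constant barrier
\[
b_\gamma:=\inf\{s\ge0:-W''(s)/W'(s)\le\gamma\}
\]
is optimal. For $x\le b_\gamma$, we have $V(x)=W(x)/\big(W'(b_\gamma)+\gamma W(b_\gamma)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Propositions \ref{prop:indexed} and \ref{prop:logconvex}, $h$ is bounded below by a positive constant for large $s$. In particular, $b_\gamma<\infty$.

(i) There is $\epsilon>0$ with $W'\ge\epsilon(1+W)$. For an affordable tail, \eqref{eq:budget} then gives $(e^{\epsilon y}m)'\le-\epsilon e^{\epsilon y}T$, so $\epsilon\int_0^\infty e^{\epsilon y}T\,\dd y\le W(x)$. The attainable laws thus have a uniformly bounded exponential moment.

They also form a weakly closed set. Indeed, let affordable tails $T_j$ converge almost everywhere to a tail $T$. On each compact subinterval of $[0,y_T)$, the $T_j$ are eventually bounded away from zero, so the solutions $m_j$ are uniformly Lipschitz. Since $\varphi$ is continuous and positive on $[0,\infty)$, a subsequence converges to a nonnegative, strictly decreasing solution of \eqref{eq:budget} on $[0,y_T)$. Such a solution is positive.

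The attainable laws therefore form a compact set, on which expected utility is upper semicontinuous. A maximizer exists, and Theorem \ref{thm:main} supplies the strategy.

(ii) Let $y_0:=(x-b_\gamma)^+$ and $s(y):=\max\{x-y,b_\gamma\}$. Define $\vartheta(y):=h(s(y))$ for $y<y_0$ and $\vartheta(y):=-\gamma$ for $y\ge y_0$. Put $\iota(y):=W'(s(y))-\vartheta(y)W(s(y))$. By convexity,
\begin{align}
\label{eq:tangent}
\varphi(\xi)\ge\iota(y)+\vartheta(y)\,\xi,\qquad \xi\ge0,
\end{align}
with equality at $\xi=W(s(y))$. This includes the case $b_\gamma=0$, where $\varphi'(0)\ge-\gamma$. Taking $\xi=W(b_\gamma)$ and using $\vartheta\ge-\gamma$, we get $\iota\le\iota(y_0)=W'(b_\gamma)+\gamma W(b_\gamma)$.

Let $\psi$ solve $\psi'=\vartheta\psi$ with $\psi(y_0)=e^{-\gamma y_0}/\iota(y_0)$. Then $\psi(y)\iota(y)\le e^{-\gamma y}$, with equality for $y\ge y_0$. For any affordable $T$, \eqref{eq:budget} and \eqref{eq:tangent} give $(\psi m)'\le-\psi\iota T$. Hence
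\[
\int_0^\infty e^{-\gamma y}T(y)\,\dd y\le\psi(0)W(x)+\int_0^{y_0}\big(e^{-\gamma y}-\psi(y)\iota(y)\big)\dd y .
\]
The left side is the expected utility. Equality holds for the constant barrier, because then $T=1$ on $[0,y_0)$, $m/T=W(s(y))$, and $\psi m\to0$ as $y\uparrow y_T$. For $y_0=0$, the right side is the stated value.
\end{proof}

When $b_\gamma>0$, part (ii) has a simple reading. The firm retains earnings up to the level at which its own risk aversion $-W''/W'$, induced by the threat of ruin, has fallen to that of its shareholders. The case $\gamma=0$ is the familiar rule of placing the barrier at the minimum of $W'$.

\section{Conclusions}
\label{sec:con}

We have determined all possible distributions of the present value of dividends in the ratio model with $\delta>\fs$, and in the indexed model under Condition (C). Measuring time by the dividends paid reduces the stochastic control problem to a scalar budget equation, which in the ratio model is a proportional hazard constraint. One investment and underwriting policy attains every feasible law, and preferences select only the barrier. For the liability ratio model of \cite{jin2022}, this gives a closed-form solution under Gerber and Shiu's criterion for every smooth, increasing, strictly concave utility. Models with upward jumps, or with a fixed nominal book and positive discounting, are outside the scope of our results.

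\end{document}
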